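# Self-Financed Learning in Continuous Games: Bounded Regret and Nash Equilibrium without Variational Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rules with optimal regret are known to reach Nash equilibrium only in special classes of games, while the search procedures that reach it more generally come with no comparable regret bound. We show that the two goals are compatible in *every* smooth convex game with compact action sets. We construct a randomized rule that uses only the player's own gradients, such that *i)* none of its parameters depends on the game, and *ii)* its regret against arbitrary opponents is $O(\sqrt T)$. When all players adopt it, *iii)* each of them has $O(1)$ regret on every sample path; *iv)* almost surely, the profile actually played approaches the set of Nash equilibria outside a set of rounds of density zero; and *v)* in variationally stable games, play converges to an equilibrium with no exceptional rounds. Under this rule, a player who fails to best respond accumulates negative regret and spends it on a search for equilibrium. We also prove that the exceptional rounds cannot be removed: whatever its regret, no gradient-feedback rule with property *v)* almost surely approaches the Nash set along all rounds in every smooth convex game.

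## 1 Introduction

A rule for playing an unknown game can be judged by how well it protects the player who uses it, which is measured by regret. It can also be judged by whether a group of such players ends up best responding to one another. For the second test, the relevant object is the profile played in each round, since statements about the empirical distribution of play are consistent with permanent cycling far from equilibrium.

Hsieh, Antonakopoulos and Mertikopoulos [13] gave tuning-free rules that pass both tests in *variationally stable* games. Their rules have $O(\sqrt T)$ regret against an adversary, and in self-play they have bounded individual regret and converge to a Nash equilibrium. For general convex games they proved a dichotomy: either play approaches the Nash set, or the sum of the players' regrets tends to $-\infty$. They left open both the size of the individual regrets and the behavior of play in the second case.

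We start from the observation that the second case produces a resource. A player with very negative regret can afford to experiment, and experimentation is what is needed when gradient dynamics cycle. This paper shows that the resource suffices to reach equilibrium without any stability assumption.

**Our contributions and related work.** We define a rule, *optimistic search* (OptS), and prove the following for smooth convex games with compact action sets and any number of players.

1. OptS has $O(\sqrt T)$ adversarial regret and $O(1)$ individual regret in self-play (Theorems 2 and 3).
2. The dichotomy of [13] holds for each player separately, and play converges to an equilibrium in variationally stable games (Theorem 4).
3. In every game, the time average of the *per-round* Nash gap vanishes almost surely (Theorem 5). Together with the first item, this is our main result.
4. No gradient-feedback rule can keep the convergence guarantee of [13] in variationally stable games and also make the per-round gap itself vanish almost surely in all games (Theorem 6).

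On the side of regret, Farina et al. [5] obtained $O(\log T)$ individual regret in general convex games. Constant regret has recently been achieved in *finite* games [1, 8, 15, 18], with a better dependence on the number of actions than our Euclidean bound gives. In general-sum games these results yield coarse correlated equilibria. Anagnostides et al. [2] sharpened the dichotomy of [13] for bimatrix games, and Bowling [4] had earlier proposed negative regret under non-convergence as a design goal.

On the side of equilibrium, Hart and Mas-Colell [9, 10] showed that stationary uncoupled dynamics cannot always converge, and that memory and randomization help. Regret testing approaches Nash equilibrium in finite two-player games [6] and in generic finite games [7]. See [3, 21] for related procedures and their limits. These procedures make no attempt to keep regret bounded. To our knowledge, no earlier rule combines bounded regret with Nash convergence in all convex games. Theorem 6 differs from the impossibility result of [16], which concerns certain no-regret rules facing sampled actions: our feedback is exact, and our rules are arbitrary.

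Several ingredients are borrowed. Step-sizes driven by gradient variation come from [13, 17], and the use of an extrapolation step longer than the update step from [12, 14]. Slowing down a player who is doing well is the principle of cautious optimism [5, 19]. Resampling when dissatisfied goes back to [6, 7, 21], and paying for exploration out of past gains is familiar from conservative bandits [20].

## 2 Learning in continuous games

### 2.1 Games and equilibria

There are $N$ players. Player $i$ has an action set $\mathcal X^i\subset\mathbb R^{d_i}$ and a loss $\ell^i$ on $\mathcal X=\prod_i\mathcal X^i$. We write $d=\sum_i d_i$. Norms are Euclidean unless stated otherwise.

**Assumption 1.** Each $\mathcal X^i$ is nonempty, compact and convex, with diameter at most $1$. Each $\ell^i$ is continuous, and convex in $x^i$. Its subdifferential in $x^i$ has a selection $V^i$ that is $L$-Lipschitz on $\mathcal X$, with $\|V^i\|\le G$.

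The bound on the diameter is a choice of units that each player can make alone. The *gap* of player $i$ at a profile $\mathbf x$ is
$$\operatorname{Gap}^i(\mathbf x)=\ell^i(\mathbf x)-\min_{p\in\mathcal X^i}\ell^i(p,\mathbf x^{-i}).$$
The set $\mathcal X^\star$ of Nash equilibria, on which all gaps vanish, is nonempty and compact. As in [13], the game is *variationally stable* if $\sum_i\langle V^i(\mathbf x),x^i-x^{\star i}\rangle\ge0$ for all $\mathbf x\in\mathcal X$ and $\mathbf x^\star\in\mathcal X^\star$.

### 2.2 Feedback and regret

In round $t=1,2,\dots$, player $i$ chooses $x^i_t$ and observes only $g^i_t=V^i(\mathbf x_t)$. Players know the round number and their own action set, and they may randomize privately. They do not observe the others' actions and do not know $N$, $d$, $L$ or $G$. The regret of player $i$ is
$$\operatorname{Reg}^i_T=\max_{p\in\mathcal X^i}\sum_{t\le T}\big[\ell^i(\mathbf x_t)-\ell^i(p,\mathbf x_t^{-i})\big]\le\max_{p\in\mathcal X^i}\sum_{t\le T}\langle g^i_t,x^i_t-p\rangle .$$

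## 3 Random search and its costs

Three difficulties arise if one simply adds a search routine to a no-regret method. They motivate the design below and play no part in the proofs.

First, *search is costly for the searcher*. Resting at an $\varepsilon$-equilibrium may cost $\varepsilon$ per round. Query lower bounds for fixed points [11] indicate that the attainable accuracies are far from summable, so the search needs a continuing income.

Second, *search is costly for everyone else*. A sudden move makes the other players' gradients unpredictable, and they may have no negative regret to absorb the damage. We therefore keep $\sum_t\|x_{t+1}-x_t\|^2$ finite, which forces the search to be slow.

Third, *players who cannot pay cannot stand still*. They must keep reacting to control their own regret, so a slow searcher may face a game that changes faster than it can be explored. We split their reaction into a fast part, which is absorbed into the game being searched, and a slow part, which we show to be nearly constant during almost every search.

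## 4 Optimism, surplus, and search

We describe OptS for one player and drop the index $i$. Let $\Pi$ be the projection onto the player's action set. Put $g_0=0$, $\delta_t=\|g_t-g_{t-1}\|$ and $\Sigma_t=\sum_{s\le t}\delta_s^2$.

Time is divided into *phases* $k=1,2,\dots$ With $m=2^k$, phase $k$ has $m^7$ *epochs*, each epoch has $m^3$ *stages*, and each stage has $m^{10}$ rounds. An epoch thus lasts $H=m^{13}$ rounds. Phase $k$ uses the radius $r=m^{-3}$ and the tolerance $\varepsilon_k=2^{-\sqrt k}$. We write $H_t$ and $r_t$ for the values in force at round $t$.

### 4.1 Optimistic play around an anchor

In each round the player has a feasible *anchor* $z_t$. They play $x_t$ and then compute a *residual* $h_t$:
$$x_t=\Pi(z_t-g_{t-1}/\rho_t),\qquad y_t=\Pi(z_t-g_t/\rho_t),\qquad h_t=\rho_t(z_t-y_t).\tag{Play}$$
Note that $\|h_t\|\le\min\{\rho_t,\|g_t\|\}$. The player also keeps a nondecreasing *surplus* $S_t=\sum_{n\le t}s_n$ and a *budget* $W_t$, with $S_0=W_0=0$. The adaptive parameters are
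$$\rho_t=\min\Big\{2^n:\ n\in\mathbb Z_{\ge0},\ 2^n\ge\max\big(\sqrt{1+\Sigma_{t-1}},\ \log(1+S_{t-1})\big)\Big\},\qquad\lambda_t=2\rho_t+\frac{S_{t-1}}8.\tag{Adapt}$$
Each round is either a learning round or a search round.

### 4.2 Learning rounds

The player maintains two feasible points $u_t$ and $a_t$, starting from any $u_1=a_1$. In a learning round, $z_t=u_t$. Set
$$\tilde u_t=u_t-h_t/\lambda_t,\qquad b_t=\tfrac12\big(\|\tilde u_t-a_t\|-r_t\big)_+ .$$
The point $\tilde u_t$ lies on the segment $[u_t,y_t]$, so it is feasible. Obtain $u_{t+1}$ and $a_{t+1}$ by moving $\tilde u_t$ and $a_t$ toward each other, each by the distance $b_t$. Thus $\|u_{t+1}-a_{t+1}\|\le r_t$. Finally, set
$$s_t=\frac{\|h_t\|^2}{\rho_t}+\lambda_tr_tb_t,\qquad W_t=W_{t-1}+\frac{\|h_t\|^2}{8\rho_t}.$$
The point $a_t$ addresses the third difficulty. Any long movement of $u_t$ drags $a_t$ along, which creates surplus and so slows down later movement.

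### 4.3 Search rounds

At the first round $t_0$ of an epoch, the player *starts a search* if $W_{t_0-1}\ge\rho_{t_0}H$. In that case, the rounds $t$ of the epoch with $\rho_t=\rho_{t_0}$ are search rounds, and the search is *called off* as soon as $\rho_t$ increases. All other rounds are learning rounds. In a search round, $u$ and $a$ do not change, and
$$s_t=0,\qquad W_t=W_{t-1}-\|h_t\|.$$

During a search, the anchor visits targets $\zeta_0=u_{t_0},\zeta_1,\dots,\zeta_{m^3}$. In the $n$-th round of stage $j$ it equals $\zeta_{j-1}+nm^{-10}(\zeta_j-\zeta_{j-1})$.

The first $m^2$ stages are grouped into $m$ *blocks* of $m$ stages. The player is *dissatisfied* at stage $j\le m^2$ if, in its last round,
$$\|h_t\|>(1+j/m^2)\,\varepsilon_k .$$
The player is *active* throughout the first block. A player who is dissatisfied at stage $j<m^2$ is active from stage $j+1$ to the end of the block containing stage $j+1$. In all other stages the player is inactive.

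An active player draws $\zeta_j$ uniformly from their action set, with respect to volume in its affine hull. An inactive player keeps $\zeta_j=\zeta_{j-1}$, except in the final stage, where $\zeta_{m^3}=u_{t_0}$. In particular, the anchor is constant during the *holding stages* $m^2<j<m^3$.

### 4.4 Three template inequalities

The analysis rests on the following estimates, proved in Appendix A. They involve no game.

**Lemma 1.** *There is an absolute constant $c$ such that, for every feedback sequence with $\|g_t\|\le G$, every outcome of the draws and every feasible $p$,*
$$\sum_{t\le T}\langle g_t,x_t-p\rangle\le32+7\sqrt{1+\Sigma_T}-\frac{S_T}8,\tag{1}$$
$$\sum_{t<T}\|x_{t+1}-x_t\|^2\le c\log(2+G+\Sigma_T),\tag{2}$$
$$\langle g_t,x_t-p\rangle\le\|h_t\|+\delta_t.\tag{3}$$

## 5 Regret bounds

Both results of this section hold on every sample path. The first is immediate from (1), since $\Sigma_T\le4G^2T$.

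**Theorem 2.** *Under Assumption 1, a player who follows OptS has $\operatorname{Reg}^i_T\le39+14G\sqrt T$, however the others play.*

In self-play, the gradient variation is at most $L^2$ times the squared movement of the players, and by (2) this movement is only logarithmic in the gradient variation. Both quantities are therefore bounded (Appendix B).

**Theorem 3.** *Suppose that Assumption 1 holds and all players follow OptS. Then, for all $i$ and $T$,*
$$\operatorname{Reg}^i_T=O\Big(G+(1+L\sqrt N)\sqrt{\log(2+G+NL)}\Big),$$
*with an absolute implied constant. The same bound holds for $\sqrt{\Sigma^i_T}$.*

## 6 Convergence of the realized sequence of play

### 6.1 A dichotomy for each player

**Theorem 4.** *Suppose that Assumption 1 holds and all players follow OptS. On every sample path:*

*(a) for each player $i$, either $\sum_t\operatorname{Gap}^i(\mathbf x_t)^2<\infty$ or $\operatorname{Reg}^i_T\to-\infty$;*

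*(b) if the game is variationally stable, only finitely many searches occur, and $\mathbf x_t$ converges to a Nash equilibrium.*

The proof is in Appendix B. Part (a) shows that negative regret accrues to every player who needs it, which a statement about social regret cannot ensure.

### 6.2 Main result: Nash equilibrium in every convex game

**Theorem 5.** *Suppose that Assumption 1 holds and all players follow OptS. Then, almost surely,*
$$\frac1T\sum_{t\le T}\sum_i\operatorname{Gap}^i(\mathbf x_t)=O\Big(e^{-\sqrt{\log T}/12}\Big).$$
*Consequently, almost surely, $\operatorname{dist}(\mathbf x_t,\mathcal X^\star)\to0$ along a set of rounds of density one.*

*If the players know a bound $\bar d\ge d$ and use $\varepsilon_k=2^{-k/(2\bar d)}$ instead, the rate becomes $O\big(T^{-1/(80\bar d)}\sqrt{\log T}\big)$, and Theorems 2–4 are unchanged.*

*Idea of proof.* In all but a vanishing fraction of epochs, the anchors of the players who are not searching barely move. In such an epoch, the searchers' residuals are close to a fixed continuous function of their own anchors. Brouwer's theorem gives this function a zero, and the search finds an approximate zero with overwhelming probability. Hence players spend only $O(\varepsilon_k)$ per round on average. Budgets stay small, so players also *earn* only $O(\varepsilon_k)$ per round. Since earnings are weighted squared residuals, the residuals are small in learning rounds too. The details are in Appendix C.

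Slow rates are to be expected at this level of generality. Finding an $\varepsilon$-fixed point of a Lipschitz map in dimension $d$ takes $\varepsilon^{-\Omega(d)}$ deterministic queries [11], which makes an exponent of order $1/d$ the natural benchmark. We do not prove a matching lower bound for randomized rules, and the constant $80$ is not optimized.

### 6.3 Exceptional rounds are unavoidable

By a *gradient-feedback rule* we mean any sequence of measurable maps $x^i_t=A^i_t(\omega,g^i_1,\dots,g^i_{t-1})$. The random seed $\omega$ may be shared by the players, and its law does not depend on the game.

**Theorem 6.** *Consider nine players with action set $[0,1]$, and games satisfying Assumption 1. No profile of gradient-feedback rules has both of the following properties:*

*(a) in every variationally stable game, $\mathbf x_t$ converges almost surely to a Nash equilibrium;*

*(b) in every game, $\operatorname{dist}(\mathbf x_t,\mathcal X^\star)\to0$ almost surely.*

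*In particular, no such profile converges almost surely to a Nash equilibrium in every game.*

*Idea of proof.* One player approaches their optimal action without ever playing it. This allows the game to reveal new features arbitrarily late. We use these revelations to force a pair of players to jump between two distant equilibrium branches. A further player, whose gradient is constant on each branch, has no warning of the jump and fails to best respond. Appendix D arranges for this to happen infinitely often in a single game.

## 7 Concluding remarks

Variational stability is not needed to reconcile bounded regret with Nash equilibrium, provided that a vanishing fraction of rounds is excused. Theorem 6 shows that a rule which keeps the convergence guarantee of [13] needs some such proviso.

OptS establishes a possibility, and its calendar is far too slow for practical use. It relies on exact gradients and a common round counter. Unlike [13], we do not treat unbounded action sets or general regularizers, and we do not prove round-by-round convergence to best response against arbitrary convergent opponents. We also do not know whether bounded regret is compatible with $\mathbb E\operatorname{Gap}^i(\mathbf x_t)\to0$ in all games, or whether property (b) of Theorem 6 is attainable on its own.

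## A Proof of Lemma 1

Sums marked "learn" or "search" run over the rounds $t\le T$ of that type.

### A.1 Budget and surplus

We first claim that
$$0\le W_t\le\min\{S_t/8,\ 2\rho_tH_t\}.\tag{4}$$
A search starts with a budget of at least $\rho_{t_0}H$ and spends at most $\rho_{t_0}$ per round, so $W_t\ge0$. The bound $W_t\le S_t/8$ follows by comparing increments.

For the last bound we use induction over epochs. Search rounds do not increase the budget. At the first learning round $t$ of an epoch we have $W_{t-1}\le\rho_tH$. Indeed, either no search was started, or one has just been called off, and then $W_{t-1}\le2\rho_{t_0}H\le\rho_tH$. Each of the at most $H$ learning rounds $t'$ of the epoch adds at most $\rho_{t'}/8$. This proves (4).

Since $W_T\ge0$ and $\|h_t\|\le\rho_t$, we obtain
$$\sum_{\rm search}\|h_t\|\le\frac{S_T}8,\qquad\sum_{t\le T}\|h_t\|^2\le\frac98\rho_TS_T.\tag{5}$$
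Next, $s_t\le\rho_t+\lambda_t/2\le\lambda_t$ and $1+S_{t-1}\le8\lambda_t$. Hence
$$\frac1{\lambda_t}\le\frac9{1+S_t},\qquad\sum_{\rm learn}r_tb_t\le\sum_{t\le T}\frac{s_t}{\lambda_t}\le9\log(1+S_T).\tag{6}$$
Finally, $\log(1+S)\le\sqrt S$ gives
$$\rho_t\le2\max\big\{\sqrt{1+\Sigma_t},\sqrt{S_t}\big\}.\tag{7}$$

### A.2 Proof of (1) and (3)

The optimality conditions for the two projections in (Play) yield
$$\langle g_t,y_t-p\rangle\le\langle h_t,y_t-p\rangle=\langle h_t,z_t-p\rangle-\frac{\|h_t\|^2}{\rho_t},$$
$$\langle g_{t-1},x_t-y_t\rangle\le\rho_t\langle z_t-x_t,x_t-y_t\rangle\le\frac{\|h_t\|^2}{4\rho_t}.$$
Moreover, $\|x_t-y_t\|\le\min\{1,\delta_t/\rho_t\}$. So $\langle g_t-g_{t-1},x_t-y_t\rangle\le e_t$, where $e_t=\min\{\delta_t,\delta_t^2/\rho_t\}$. Adding the three bounds gives
$$\langle g_t,x_t-p\rangle\le\langle h_t,z_t-p\rangle-\frac{3\|h_t\|^2}{4\rho_t}+e_t,\tag{8}$$
which implies (3).

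Define $E_t(p)=\frac12\|u_t-p\|^2+\frac12\|a_t-p\|^2\in[0,1]$. This energy does not change in search rounds. In a learning round,
$$\langle h_t,u_t-p\rangle=\frac{\lambda_t}2\big(\|u_t-p\|^2-\|\tilde u_t-p\|^2\big)+\frac{\|h_t\|^2}{2\lambda_t}.$$
Moving $\tilde u_t$ and $a_t$ toward each other preserves their midpoint. If $b_t>0$, it therefore lowers the energy by $\frac14(\|\tilde u_t-a_t\|^2-r_t^2)\ge r_tb_t$. Using $\lambda_t\ge2\rho_t$ in (8), we find that every learning round satisfies
$$\langle g_t,x_t-p\rangle\le\lambda_t\big(E_t(p)-E_{t+1}(p)\big)-\frac{s_t}2+e_t.\tag{9}$$

Since $\lambda_t$ is nondecreasing, $\sum_{t\le T}\lambda_t(E_t-E_{t+1})\le\lambda_T\le2\rho_T+S_T/8$. Also,
$$e_t=\frac{\delta_t^2}{\max\{\delta_t,\rho_t\}}\le\frac{\sqrt2\,\delta_t^2}{\sqrt{1+\Sigma_t}},$$
so $\sum_{t\le T}e_t\le3\sqrt{1+\Sigma_T}$ by comparison with an integral. Sum (9) over learning rounds and (8) over search rounds, and apply (5):
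$$\sum_{t\le T}\langle g_t,x_t-p\rangle\le2\rho_T-\frac{S_T}4+3\sqrt{1+\Sigma_T}.$$
By (7), $2\rho_T\le4\sqrt{1+\Sigma_T}+4\sqrt{S_T}$, and $4\sqrt{S_T}\le32+S_T/8$. This proves (1).

### A.3 Proof of (2)

Write $z_t=u_t+o_t$, so that $o_t=0$ in learning rounds. By nonexpansiveness of $\Pi$,
$$\|x_{t+1}-x_t\|\le\|u_{t+1}-u_t\|+\|o_{t+1}-o_t\|+\frac{\delta_t}{\rho_{t+1}}+\min\Big\{1,\frac G{\rho_t}-\frac G{\rho_{t+1}}\Big\}.$$
It suffices to bound the sum of squares of each term over $t<T$.

*First term.* In a learning round, $\|u_{t+1}-u_t\|\le\|h_t\|/\lambda_t+b_t$ and
$$2b_t\le\|h_t\|/\lambda_t+(\|u_t-a_t\|-r_t)_+ .$$
The last quantity is zero in the first learning round, and afterwards it is at most the decrease of $r$ since the previous learning round. These quantities thus sum to at most $1$. Put $B=18\sqrt{1+\Sigma_T}$. By (6) and (7), $\rho_t/\lambda_t\le\min\{1,B(1+S_t)^{-1/2}\}$. Therefore
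$$\sum_{\rm learn}\frac{\|h_t\|^2}{\lambda_t^2}\le\sum_{t\le T}\frac{s_t}{\lambda_t}\cdot\frac{\rho_t}{\lambda_t}\le9\int_1^\infty\min\{1,Bv^{-1/2}\}\frac{dv}v=18(1+\log B).$$

*Second term.* A completed search begins and ends with $o=0$. The anchor moves in at most $m^2+1$ stages, and each contributes at most $m^{-10}$. Apart from call-offs, the total is at most $\sum_km^7(m^2+1)m^{-10}\le2$.

Each call-off contributes at most $1$. Since $S$ is constant during a search, a call-off requires $\sqrt{1+\Sigma_t}$ to exceed the current value of $\rho$. Distinct call-offs correspond to distinct powers of two, so there are at most $1+\log_2\sqrt{1+\Sigma_T}$ of them.

*Third term.* We have $\sum_t\delta_t^2/\rho_{t+1}^2\le\sum_t\delta_t^2/(1+\Sigma_t)\le\log(1+\Sigma_T)$.

*Fourth term.* This is nonzero at most once for each value of $\rho_t$. Its squares sum to at most $\sum_{n\ge0}\min\{1,G^24^{-n}\}\le3+\log_2(1+G)$. ∎

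## B Proofs for regret and the dichotomy

**Proof of Theorem 3.** Let $\Sigma=\max_i\Sigma^i_T$ and $A=1+cNL^2$. Lipschitz continuity and (2) give
$$\Sigma\le G^2+L^2\sum_{t<T}\|\mathbf x_{t+1}-\mathbf x_t\|^2\le G^2+A\log(2+G)+A\log(1+\Sigma).$$
Since $A\log(1+\Sigma)\le\frac12(1+\Sigma)+A\log(2A)$, it follows that
$$\Sigma\le1+2G^2+2A\log\big(2A(2+G)\big).$$
Substituting this into (1) completes the proof. ∎

**Proof of Theorem 4.** (a) By Theorem 3, $\Sigma^i_T$ is bounded. If $S^i_T\to\infty$, then $\operatorname{Reg}^i_T\to-\infty$ by (1). Otherwise $\rho^i_t$ is bounded, so $\sum_t\|h^i_t\|^2<\infty$ by (5). The gaps are then square-summable by (3).

(b) Sum (1) over the players, taking an equilibrium as comparator. The left side is nonnegative by variational stability, so every $S^i_T$ is bounded. By (4) the budgets are bounded, and since $H_t\to\infty$, searching eventually stops. Also, each $\lambda^i_t$ increases to a finite limit.

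As in (a), all residuals and gaps tend to zero, so every cluster point of $(\mathbf x_t)$ is an equilibrium. For large $t$,
$$\|x^i_t-u^i_t\|\le\|h^i_t\|+\delta^i_t\to0,\qquad\|u^i_t-a^i_t\|\le r_{t-1}\to0.$$
Fix a cluster point $\mathbf x^\star$ and let $\Psi_t=\sum_i\lambda^i_tE^i_t(x^{\star i})$. For large $t$, (9) and variational stability give
$$\Psi_{t+1}\le\Psi_t+\sum_i\big[\lambda^i_{t+1}-\lambda^i_t+(\delta^i_t)^2\big].$$
The error terms are summable, so $\Psi_t$ converges. It tends to zero along a subsequence, so its limit is zero. Thus $\mathbf x_t\to\mathbf x^\star$. ∎

## C Proof of Theorem 5

In this appendix, $C$ denotes constants that depend only on $N,d,L,G$, and "large $k$" means larger than such a constant. The tolerances were not used in Appendices A and B. Here we use only the following properties, which both schedules have:
$$\varepsilon_k\le2\varepsilon_{k+1},\qquad m^{-1/(2d)}\le\varepsilon_k\le1\quad\text{for large }k.\tag{10}$$
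By Theorem 3, $\Sigma^i_T\le C$. The left side of (1) is at least $-GT$, so $S^i_T\le CT$. Hence, up to the end of phase $k$,
$$\log(1+S^i_t)\le Ck,\qquad\rho^i_t\le Ck.\tag{11}$$

### C.1 Most epochs are calm

Call player $i$ *soft* at round $t$ if $\rho^i_t<2L\sqrt N$, and *stiff* otherwise. For a soft player, (Adapt) gives $S^i_{t-1}\le C$, and so $S^i_t\le S^i_{t-1}+\lambda^i_t\le C$. By (4), soft players start no search when $k$ is large.

A round $t$ in the epoch beginning at $t_0$ is *calm* if, for every $i$:

1. $\rho^i_t=\rho^i_{t_0}$;
2. $\delta^i_t\le r$;
3. $\|h^i_t\|\le r$ if $i$ is soft;
4. $\|u^i_t-u^i_{t_0}\|\le3r$.

An epoch is calm if all its rounds are.

**Lemma 7.** *On every sample path, at most $Ckm^6$ of the $m^7$ epochs of phase $k$ are not calm.*

*Proof.* Fix a player. By (11), condition 1 fails in at most $Ck$ epochs. Condition 2 fails in at most $C/r^2$ rounds because $\Sigma_T\le C$. The same holds for condition 3, because by (5) the squared residuals over all soft rounds sum to at most $C$.

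For condition 4, discard the epoch containing the player's first learning round of the phase. In earlier epochs of the phase, $u$ is constant. In later ones, $\|u_t-a_t\|\le r$ throughout, so condition 4 can fail only if $a$ travels more than $r$ during the epoch. By (6) and (11), $a$ travels at most $Ck/r$ in the whole phase. This accounts for at most $Ck/r^2=Ckm^6$ epochs. ∎

### C.2 A static model of a calm epoch

Fix an epoch of phase $k$ and condition on the history before it. Let $\mathcal M$ be the set of players who start a search. Write $\rho^i=\rho^i_{t_0}$, $\varepsilon=\varepsilon_k$ and $\kappa=\varepsilon/m^2$, so that the threshold of stage $j$ is $\varepsilon+j\kappa$.

**Lemma 8.** *For large $k$, there are continuous maps $F^i$, $i\in\mathcal M$, on $\prod_{l\in\mathcal M}\mathcal X^l$, determined by the history before the epoch, with the following properties.*

*(a) In every calm round, $\|h^i_t-F^i(\mathbf z^{\mathcal M}_t)\|\le\kappa/2$ for all $i\in\mathcal M$.*

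*(b) Let $\mathcal A\subseteq\mathcal M$. Fix the coordinates of $\zeta$ outside $\mathcal A$, and draw those in $\mathcal A$ independently and uniformly. With probability at least $\mu:=m^{-1/2}(Ck)^{-d}$, we have $\|F^i(\zeta)\|\le\varepsilon$ for all $i\in\mathcal A$.*

*Proof.* For $\mathbf z\in\mathcal X$, define $\Phi_{\mathbf z}:\mathcal X\to\mathcal X$ by
$$\Phi^i_{\mathbf z}(\mathbf x)=\begin{cases}\Pi_{\mathcal X^i}\big(z^i-V^i(\mathbf x)/\rho^i\big)&\text{if $i$ is stiff at }t_0,\\ z^i&\text{if $i$ is soft at }t_0.\end{cases}$$
By the definition of stiffness,
$$\|\Phi_{\mathbf z}(\mathbf x)-\Phi_{\mathbf z'}(\mathbf x')\|\le\|\mathbf z-\mathbf z'\|+\tfrac12\|\mathbf x-\mathbf x'\|.$$
Hence $\Phi_{\mathbf z}$ has a unique fixed point $J(\mathbf z)$, the map $J$ is $2$-Lipschitz, and $\|\mathbf x-J(\mathbf z)\|\le2\|\mathbf x-\Phi_{\mathbf z}(\mathbf x)\|$. Extend $\zeta$ to a full profile $\hat\zeta$ by setting $\hat\zeta^l=u^l_{t_0}$ for $l\notin\mathcal M$, and define
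$$F^i(\zeta)=\rho^i\big(\zeta^i-J^i(\hat\zeta)\big).$$

(a) Let $t$ be calm and $\zeta=\mathbf z_t^{\mathcal M}$. For stiff $i$, we have $\Phi^i_{\mathbf z_t}(\mathbf x_t)=y^i_t$ and $\|x^i_t-y^i_t\|\le r$. For soft $i$, we have $\|x^i_t-z^i_t\|\le2r$. Thus $\|\mathbf x_t-J(\mathbf z_t)\|\le4\sqrt Nr$. Condition 4 gives $\|\mathbf z_t-\hat\zeta\|\le3\sqrt Nr$, and so $\|\mathbf x_t-J(\hat\zeta)\|\le10\sqrt Nr$. Every $i\in\mathcal M$ is stiff, whence
$$\|h^i_t-F^i(\zeta)\|=\rho^i\|y^i_t-J^i(\hat\zeta)\|\le\|V^i(\mathbf x_t)-V^i(J(\hat\zeta))\|\le10L\sqrt N\,m^{-3}.$$
By (10), $\kappa\ge m^{-5/2}$, so this is at most $\kappa/2$ for large $k$.

(b) Brouwer's theorem, applied to $\zeta^{\mathcal A}\mapsto J^{\mathcal A}(\hat\zeta)$, gives a point $\zeta_\star^{\mathcal A}$ at which $F^i=0$ for all $i\in\mathcal A$. Each $F^i$ is $3\rho^i$-Lipschitz. Take $\nu=\varepsilon/(Ck)$, where $Ck\ge3\sqrt N\max_i\rho^i$ by (11). The conclusion holds whenever $\zeta^i\in(1-\nu)\zeta^i_\star+\nu\mathcal X^i$ for all $i\in\mathcal A$. This event has probability at least $\nu^d$, and $\nu^d\ge\mu$ by (10). ∎

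### C.3 The search succeeds

Whether an epoch is calm depends on the draws made during it, so we cannot condition on calmness. We bound a joint probability instead.

**Lemma 9.** *For large $k$, the probability that the epoch is calm and some $i\in\mathcal M$ has $\|h^i_t\|>3\varepsilon$ during a holding stage is at most $\exp(-m^{1/3})$.*

*Proof.* We may suppose that every member of $\mathcal M$ draws a fresh sample at every stage, whether or not it is used. Say that a block *fails* if all rounds of the epoch up to its end are calm and some member of $\mathcal M$ is dissatisfied at its last stage. Put $B_0=\lceil1/\mu\rceil$.

*Claim.* Suppose that, at the start of some stage, at most $n$ members of $\mathcal M$ are inactive and at least $2^nB_0$ stages of the block remain. Then the conditional probability that the block does not fail is at least $3^{-n}\mu/4$.

We may assume that all rounds so far were calm. For $n=0$, apply Lemma 8 to the last stage of the block, whose threshold exceeds $\varepsilon+\kappa/2$.

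Let $n\ge1$, let $\mathcal A$ be the current active set, and put $B=2^{n-1}B_0$. Call the last $B$ stages of the block *late* and the other remaining stages *early*. There are at least $B$ early stages; let $j_*$ be the last one. With the inactive players' targets fixed, let $\mathcal D$ be the set of draws $\zeta^{\mathcal A}$ for which some $i\in\mathcal M\setminus\mathcal A$ has
$$\|F^i(\zeta)\|>\varepsilon+(j_*+\tfrac12)\kappa,$$
and let $\pi$ be its probability. As long as rounds are calm and the active set is $\mathcal A$, Lemma 8(a) shows that:

- an early draw in $\mathcal D$ makes some inactive player dissatisfied;
- a late draw outside $\mathcal D$ makes no inactive player dissatisfied.

Let $\mathcal Q$ be the event that, during the early stages, some round is not calm or some inactive player is dissatisfied. Apply the induction hypothesis just after the first stage at which this happens. Given $\mathcal Q$, the block then avoids failure with probability at least $3^{-(n-1)}\mu/4$.

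If $\pi\ge1/(2B)$, then $\mathbb P(\mathcal Q)\ge1-e^{-1/2}>1/3$, and the claim follows.

If $\pi<1/(2B)$, then $\pi\le\mu/2$. Condition on the complement of $\mathcal Q$. With probability at least $(1-B\pi)(\mu-\pi)\ge\mu/4$, all late draws avoid $\mathcal D$ and the last one satisfies the conclusion of Lemma 8(b). The block then does not fail. The required bound thus holds both given $\mathcal Q$ and given its complement, which proves the claim.

For large $k$ we have $m\ge2^NB_0$, so the claim applies at the start of each block. The probability that all $m$ blocks fail is therefore at most $(1-3^{-N}\mu/4)^m\le\exp(-m^{1/3})$.

Finally, suppose that the epoch is calm and some block does not fail. Nobody is dissatisfied at its last stage, so no target changes in the next stage. By Lemma 8(a), residual norms at the same targets differ by at most $\kappa$, while the threshold rises by $\kappa$ per stage. By induction, nobody is dissatisfied again, and the targets stay fixed through the holding stages. There the residual norms are at most $\varepsilon+m^2\kappa+\kappa\le3\varepsilon$. ∎

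### C.4 Balancing the budget

Since $\sum_km^7\exp(-m^{1/3})<\infty$, the Borel–Cantelli lemma shows that, almost surely, the event of Lemma 9 occurs in only finitely many epochs. Fix such a sample path and a player.

Consider a sufficiently late phase $k$. The player spends at most $GH$ in an epoch that is not calm, and at most $(m^2+1)m^{10}G+3\varepsilon_kH$ in a calm one. By Lemma 7 and (10), the total spent in the phase is at most
$$Cm^{20}(k/m+\varepsilon_k)\le Cm^{20}\varepsilon_k .$$
Now let $T$ lie in phase $k$, so that $2^{-20}m^{20}\le T\le2m^{20}$. Sum over the phases $j\le k$, using $\varepsilon_j\le2^{k-j}\varepsilon_k$. For all sufficiently large $T$,
$$\sum_{\rm search}\|h_t\|\le C\varepsilon_kT.$$
The definition of the budget, together with (4) and (11), now gives
$$\sum_{\rm learn}\frac{\|h_t\|^2}{8\rho_t}=W_T+\sum_{\rm search}\|h_t\|\le Ckm^{13}+C\varepsilon_kT\le C\varepsilon_kT.$$
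By (11) and Cauchy–Schwarz, $\sum_{\rm learn}\|h_t\|\le CT\sqrt{k\varepsilon_k}$. Likewise $\sum_{t\le T}\delta_t\le C\sqrt T$. Hence (3) yields
$$\frac1T\sum_{t\le T}\operatorname{Gap}^i(\mathbf x_t)\le C\sqrt{k\varepsilon_k}.$$
Both rates follow from $k=\frac1{20}\log_2T+O(1)$.

A bounded nonnegative sequence whose averages vanish tends to zero along a set of density one (the Koopman–von Neumann lemma). The function $\sum_i\operatorname{Gap}^i$ is continuous on the compact set $\mathcal X$ and vanishes exactly on $\mathcal X^\star$. So $\operatorname{dist}(\mathbf x_t,\mathcal X^\star)\to0$ along that set. ∎

## D Proof of Theorem 6

Notation in this appendix is local. Suppose that a profile of rules has properties (a) and (b). We name the players by their actions $c,\alpha_1,\alpha_2,\beta_1,\beta_2,w,w',v_1,v_2$, and consider games with gradients
$$V^c=\phi(c),\qquad V^{\alpha_j}=\psi_j(c,\alpha_j),\qquad V^{\beta_j}=f_j(\alpha_j)\qquad(j=1,2),$$
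$$V^w=\tfrac12-w'-\beta_1+\beta_2,\qquad V^{w'}=w'-w,\qquad V^{v_1}=\sigma(w),\qquad V^{v_2}=\sigma(1-w).$$
Here $\sigma$ equals $1$ on $[0,2/3]$, equals $-1$ on $[5/6,1]$, and is affine in between. Each gradient will be $4$-Lipschitz and nondecreasing in the player's own action. Integrating in that action gives losses that satisfy Assumption 1. All games are run with the same seed $\omega$.

### D.1 An optimum that is never played

**Lemma 10.** *There is a nondecreasing $1$-Lipschitz function $\phi$ with a unique zero $\theta\in(0,1)$ such that $\mathbb P(c_t\ne\theta\text{ for all }t)\ge1/2$.*

*Proof.* We choose $\phi$ at random, independently of $\omega$. Let $\theta_0=l_0=1/2$ and $l_n=2^{-n-2}l_{n-1}$. Draw $\theta_n$ uniformly within distance $l_{n-1}/2$ of $\theta_{n-1}$, and put $I_n=[\theta_n-l_n,\theta_n+l_n]$. Then $I_n$ is at distance at least $l_n$ from the complement of $I_{n-1}$. Define
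$$\phi(c)=\sum_{n\ge1}2^{-n}\operatorname{sign}(c-\theta_n)\min\{\operatorname{dist}(c,I_n),l_n\}.$$
This function is nondecreasing and $1$-Lipschitz. It vanishes only at the common point $\theta$ of the intervals.

If $c\notin I_n$, then $\phi(c)$ is determined by $c,\theta_1,\dots,\theta_n$. So the event that $c_s\notin I_s$ for all $s<t$, and the value of $c_t$ on this event, are determined by $\omega,\theta_1,\dots,\theta_{t-1}$. The probability that $t$ is the first round with $c_t\in I_t$ is therefore at most $2l_t/l_{t-1}=2^{-t-1}$. These bounds sum to $1/2$, and Fubini's theorem gives a suitable $\phi$. ∎

Fix this $\phi$. The trajectory $(c_t)$ is the same in all our games. From now on, probabilities are conditional on the event that it never equals $\theta$. Almost sure statements survive this conditioning.

### D.2 Changing the game arbitrarily late

We use functions $\psi_j$ that are finite sums of the form
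$$\psi_j(c,\alpha)=\sum_n2^{-n}\big(\tau_n-|c-\theta|\big)_+\big(\alpha-\Pi_{K_n}(\alpha)\big).$$
The indices $n\ge0$ are distinct, $\tau_n\in(0,1]$, and the $K_n$ are nested nondegenerate closed intervals. Let $K$ be the smallest of them, with $K=[0,1]$ for the empty sum.

The trajectory of $\alpha_j$ depends only on $\omega$, $\phi$ and $\psi_j$. It is unchanged if all players other than $c$ and $\alpha_j$ are given zero gradients. The equilibria of the resulting game are the profiles with $c=\theta$ and $\alpha_j\in K$. That game is variationally stable, because $\phi(c)(c-\theta)\ge0$ and $\psi_j(c,\alpha)(\alpha-\alpha^\star)\ge0$ for all $\alpha^\star\in K$. By (a), $\alpha_{j,t}$ converges almost surely to a point of $K$.

Countably many random variables have only countably many atoms in total. We can thus pick $q$ in the interior of $K$ that almost surely differs from every $\alpha_{j,t}$ and from their limit.

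Say that the pair $(\psi_j,f_j)$ has *sign* $e\in\{+1,-1\}$ if $f_j$ is $4$-Lipschitz and $f_j(\alpha)=e|\alpha-q|$ on $K$, for such a point $q$. Then $f_j(\lim_t\alpha_{j,t})$ is almost surely nonzero with sign $e$. By (b), every cluster point of play is an equilibrium. So, almost surely,
$$\beta_{j,t}\to0\quad\text{if }e=+1,\qquad\beta_{j,t}\to1\quad\text{if }e=-1.\tag{12}$$

We next describe how to *flip* the sign of pair $j$, given an unused index $n$ and a time $T_n$. Choose $\tau_n\le2^{-n}$ so small that $[q-2\tau_n,q+2\tau_n]\subset K$ and that, in the current game, play enters
$$U_n=\{|c-\theta|<\tau_n\}\cup\{|\alpha_j-q|<2\tau_n\}$$
by time $T_n$ with probability at most $2^{-n-4}$. This is possible because $\theta$ and $q$ are almost surely never played.

Add the term with $K_n=[q-\tau_n,q+\tau_n]$ to $\psi_j$, and pick a new point $q'$ for the new $\psi_j$ as above. Redefine $f_j$ to be $-e|\alpha-q'|$ on $K_n$, leave it unchanged where $|\alpha-q|\ge2\tau_n$, and interpolate affinely in between.

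The new $f_j$ is $4$-Lipschitz, so the new pair has sign $-e$. Each gradient changes by at most $4\tau_n$, and only inside $U_n$. Hence, except with probability $2^{-n-4}$, the old and new games have the same actions and feedback through round $T_n$.

### D.3 A jump cannot be anticipated

Let $Z$ be the closed set of tuples $(\beta_1,\beta_2,w,w',v_1,v_2)$ at which the last four players best respond. It is the same in all our games. Every point of $Z$ has $w'=w$ and satisfies the following:

- if $0<w<1$, then $w=\frac12-\beta_1+\beta_2$;
- if $\beta_j=1$ and $\beta_{3-j}=0$, then $v_j=1$;
- $v_1$ and $v_2$ are not both $1$, since this would require both $w\ge3/4$ and $w\le1/4$.

Put $\eta=1/20$. Call a round a *miss* if the tuple played is at sup-norm distance more than $\eta$ from $Z$. By (b), each game almost surely has finitely many misses.

**Lemma 11.** *If a round is not a miss and $\beta_{3-j}\le\eta$, then the feedback of $v_j$ is $+1$ when $v_j<1/2$, and $-1$ otherwise.*

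*Proof.* By symmetry, take $j=1$. Let bars denote the coordinates of a point of $Z$ within distance $\eta$. Since $\bar\beta_2\le2\eta$, either $\bar w\le\frac12+2\eta$ or $\bar w=1$. In the first case $w,\bar w\le2/3$, so $\sigma(w)=1$, $\bar v_1=0$ and $v_1\le\eta$. In the second case $\sigma(w)=-1$, $\bar v_1=1$ and $v_1\ge1-\eta$. ∎

### D.4 The limit game

We build games $\Gamma_n$ and increasing times $T_n$. In $\Gamma_0$, both $\psi_j$ vanish and both pairs have sign $+1$.

Let $n$ be even, and suppose that both pairs have sign $+1$ in $\Gamma_n$. By (b) and the third property of $Z$, the events $\{v_{1,t}\to1\}$ and $\{v_{2,t}\to1\}$ are almost surely disjoint. Choose $j$ with $\mathbb P(v_{j,t}\to1)\le1/2$.

By (b) and (12), we can choose $T_n$ so large that, with probability at least $15/16$, no round after $T_n$ is a miss and all such rounds have $\beta_1,\beta_2\le\eta$. Flip pair $j$, using $n$ and $T_n$, to obtain $\Gamma_{n+1}$. In that game $v_{j,t}\to1$ almost surely, by (b), (12) and the second property of $Z$.

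With probability at least $\frac12-\frac1{16}-\frac1{16}=\frac38$, all of the following hold:

- the runs of $\Gamma_n$ and $\Gamma_{n+1}$ agree through round $T_n$;
- after $T_n$, the run of $\Gamma_n$ has no miss and has $\beta_{3-j}\le\eta$;
- $v_{j,t}\to1$ in $\Gamma_{n+1}$ but not in $\Gamma_n$.

The entire trajectory of $\beta_{3-j}$ is the same in both games, because it depends only on $\omega$, $\phi$ and the unflipped pair. Suppose that, on the event above, $\Gamma_{n+1}$ had no miss after $T_n$. By Lemma 11, the feedback of $v_j$ after $T_n$ would be the same function of its action in both runs. By induction on $t$, its two trajectories would coincide, which is a contradiction.

Thus $\Gamma_{n+1}$ has a miss after $T_n$ with probability at least $3/8$. Choose $T_{n+1}$ so that it has a miss in $(T_n,T_{n+1}]$ with probability at least $1/4$. Flip pair $j$ back, using $n+1$ and $T_{n+1}$, to obtain $\Gamma_{n+2}$. This completes the recursion.

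Since $\sum_n\tau_n<\infty$, the gradients converge uniformly. Their limits are $4$-Lipschitz and nondecreasing in the player's own action, so they define a game $\Gamma_\infty$ satisfying Assumption 1.

Fix an even $n$. Except with probability $\sum_{l>n}2^{-l-4}\le1/16$, the run of $\Gamma_l$ avoids $U_l$ through round $T_l$ for every $l>n$. On this event, all the games $\Gamma_l$ with $l>n$ have the same actions and feedback through round $T_{n+1}$. By convergence of the gradients, so does $\Gamma_\infty$.

Hence, for every even $n$, the game $\Gamma_\infty$ has a miss in $(T_n,T_{n+1}]$ with probability at least $3/16$. By the reverse Fatou lemma, it has infinitely many misses with probability at least $3/16$. This contradicts (b). ∎
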